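# Information-Theoretic Limits for Testing Cross-Modal Complementarity Before Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cross-modal Complementarity Hypothesis (CCH) of Xie, Xu and Sanguinetti recommends distillation when the student representation shares more information with the teacher than with the label. It is meant to be checked in advance, yet it refers to a student that has not been learned. We ask how much data the check itself requires. We consider Gaussian data with several high-dimensional modalities, unknown covariances and any pattern of missing modalities. With fewer samples than dimensions, inference is governed by walks through the modalities, through the ratio of sample sizes to dimensions along each walk. For a trained teacher, with $m$ paired, $n$ labelled and $N$ unlabelled samples in dimension $p$, this gives sharp thresholds of the form $mnN^{d-1}\asymp p^d$, with the integer $d$ in closed form. For a margin of $\delta$ nats, $d$ has order $\log(1/\delta)$. Leaving a teacher of the same size untrained adds only a term of order $\log\log(1/\delta)$, and this term is necessary.

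## 1 Introduction

Knowledge distillation (KD) trains a student on the outputs of a teacher (Hinton et al., 2015). In cross-modal KD the teacher reads a modality that will be unavailable at test time (Gupta et al., 2016). Samples carrying both modalities are often expensive, so one would like to assess a teacher from a small pilot study.

Xie et al. (2025) propose the CCH for assessing teachers. With teacher representation $H_1$, student representation $H_2$ and label $Y$, it recommends KD when
$$I(H_1;H_2)>I(H_2;Y).$$
They show that this condition is sufficient in Gaussian linear regression with a small distillation weight. In their theorem $H_2$ is the *optimal* student, which takes order $p$ labelled samples to learn in dimension $p$.

Can the criterion be checked before the student, or even the teacher, can be learned? How far can unpaired data replace paired data in the check? Results on estimating explained variance suggest that fewer than $p$ samples may suffice. They do not cover several interacting covariance blocks observed in cohorts of very different sizes.

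Our contributions are:

- A general criterion, with matching upper and lower bounds, for what multimodal Gaussian data reveal when every cohort is smaller than the dimensions it records (Theorem 1).
- Closed-form thresholds for testing the CCH with a trained teacher (Theorem 2), and for testing whether a small amount of KD actually helps (Corollary 1).
- Bounds for an untrained teacher. To leading order in the exponent, the number of paired samples needed is the larger of two single-modality costs, rather than their product (Theorem 3).

## 2 Related work

### 2.1 Unimodal estimation below the dimension

With known covariance, explained variance can be estimated from order $\sqrt p$ samples (Dicker, 2014; Verzelen and Gassiat, 2018). The closest work to ours is Kong and Valiant (2018). For an unknown, well-conditioned covariance, they attain accuracy $\delta$ with $p^{1-\Theta(1/\log(1/\delta))}$ samples and prove a lower bound of the same form.

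Our tests use their idea of estimating covariance moments and approximating the inverse by a polynomial. Our lower bound allows several modalities and responses, noncommuting blocks and unequal cohorts. It also identifies exact exponents.

### 2.2 Cross-modal KD

**Criteria for transfer.** Xue et al. (2022) relate successful transfer to label-relevant features shared by the modalities, and Xie et al. (2025) give a quantitative criterion. Jo and Um (2026) derive an exact gain identity, prove that criteria which ignore labels cannot decide whether to distill, and propose a cross-fitted decision rule. Our impossibility results apply to all tests, including those that use labels.

**Theoretical tools.** The duality between polynomial approximation and moment matching is classical (Lepski et al., 1999; Cai and Low, 2011). We choose coordinates by a weighted version of the bidiagonalization of Golub and Kahan (1965). Krylov spaces also govern lower bounds in the different model of matrix–vector queries (Dereziński et al., 2026). We use the I-MMSE identity (Guo et al., 2005) and a cavity argument of the kind used for spin glasses and spiked matrices (Talagrand, 2011; Lelarge and Miolane, 2019).

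## 3 Testing the Cross-modal Complementarity Hypothesis

A statistic that links two observed variables through high-dimensional modalities gains precision from each cohort it uses. It loses precision in each modality it passes through. This suggests the following rule.

> **Walk criterion.** A product of covariance blocks is visible when the product of the sample sizes dominates the product of the dimensions. In the worst case, nothing else is visible.

To make this precise, let finitely many scalar *responses* $y_\alpha$ and *modalities* $x_i\in\mathbb R^{p_i}$ be centered and jointly Gaussian, with covariance blocks $\Sigma_{ab}$. The data consist of finitely many independent *cohorts*. Cohort $c$ has $n_c\ge1$ i.i.d. samples and records a fixed subset of the responses and modalities. Put
$$\varepsilon_{ci}=\sqrt{n_c/p_i},\qquad \varepsilon=\max\{\varepsilon_{ci}:c\text{ records }i\}.$$

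A *walk* of length $k\ge0$ is a sequence $\alpha,c_0,i_1,c_1,\dots,i_k,c_k,\beta$. Its ends are responses, each cohort $c_j$ records its two neighbours, and repetitions are allowed. Its *moment* and its *strength* are
$$\Sigma_{\alpha i_1}\Sigma_{i_1i_2}\cdots\Sigma_{i_k\beta}
\qquad\text{and}\qquad
S=\frac{n_{c_0}\cdots n_{c_k}}{p_{i_1}\cdots p_{i_k}}.$$

A *core* is a nondegenerate centered Gaussian law of this kind in fixed dimensions. To *embed* it, pad each modality to dimension $p_i$ with independent standard Gaussians. Then rotate each modality by its own unobserved Haar orthogonal matrix, common to all samples.

**Theorem 1.**

(a) *Suppose $\varepsilon\le1$. The moment of a walk with length $k$ and strength $S\ge k+1$ has an unbiased estimator of variance at most $C/S$. Here $C$ depends only on $k$ and a bound on the operator norms of the blocks.*

(b) *Let $0<\tau<1$. Suppose two cores of equal dimensions have the same moment on every walk of strength greater than $\tau$. Then the laws $\mathbb P,\mathbb P'$ of all the data under their embeddings satisfy*
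$$\mathrm{TV}(\mathbb P,\mathbb P')^2\le C(\sqrt\tau+\varepsilon).$$
*Here $C$ depends only on the cores and on which variables each cohort records.*

We now take the model of Xie et al.: jointly Gaussian $(x_1,x_2,y)$ with $\operatorname{Var}y=1$, and $H_2=\mathbb E[y\mid x_2]$. The covariance $\Sigma_{22}$ is unknown, with spectrum in $[1,K]$ for a fixed $K>1$. Fix $I(H_2;y)=\ell>0$ and a margin $\delta>0$, both known to the tester. The problem is to test
$$I(H_1;H_2)\le I(H_2;y)\qquad\text{against}\qquad I(H_1;H_2)\ge I(H_2;y)+\delta. \tag{1}$$

Call a problem *testable* if the smallest sum of the two worst-case error probabilities tends to $0$ as the dimensions grow. Call it *untestable* if that sum tends to $1$. We write $A\ll B$ for $A/B\to0$, and set
$$\Phi=\log\frac{\sqrt K+1}{\sqrt K-1},\quad s_0=e^{-\ell},\quad s_1=e^{-\ell-\delta},\quad \rho_i=\sqrt{1-s_i^2},\quad \Delta=\rho_1-\rho_0.$$
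Thus (1) compares $|\operatorname{Corr}(H_1,H_2)|\le\rho_0$ with $|\operatorname{Corr}(H_1,H_2)|\ge\rho_1$.

**A trained teacher.** Let $t=H_1=w_1^Tx_1$ have unit variance, and let $x_2\in\mathbb R^p$. We observe $m$ samples of $(t,y,x_2)$, $n$ samples of $(y,x_2)$ and $N$ samples of $x_2$, where $1\le m\le n\le N\ll p$. Define $D,D'>0$ by
$$\sinh(D\Phi)=\frac{2s_1}{\Delta},\qquad
\sinh^2(D'\Phi)=\frac{(s_0+s_1)^2}{\Delta^2}-\frac{\rho_0^2}{s_0^2}.$$

**Theorem 2.** *Assume $D,D'$ are not integers, and let $d=\lceil D\rceil$ and $d'=\lceil D'\rceil$.*

(a) *Problem (1) is untestable if $mnN^{d-1}\ll p^d$. It is testable if $m^2N^{d-1}\gg p^d$.*

(b) *It is testable if $mnN^{d'-1}\gg p^{d'}$. It is untestable if $mnN^{d'-1}\ll p^{d'}$ and $m^2\ll p$.*

Part (a) is sharp when $m\asymp n$. In particular, with paired samples only, the threshold is $p^{d/(d+1)}$. Part (b) is sharp for small pilots, $m\ll\sqrt p$.

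As $\delta\to0$, we have $D=\Phi^{-1}\log(1/\delta)+O(1)$ and $0\le D'-D=O(\delta)$. Hence $d=d'$ unless $D$ lies within $O(\delta)$ of an integer. When $d=d'$, the threshold for **all** budgets $m\le n\le N\ll p$ is
$$mnN^{d-1}\asymp p^d.$$

The CCH is only a sufficient condition, but the exact condition meets the same obstacle. By the risk formula in Appendix A of Xie et al., a student trained on $\kappa p$ samples, $\kappa>1$, has asymptotic risk with derivative $-2G/(\kappa-1)$ at zero distillation weight, where $G=\operatorname{Cov}(y-t,y-H_2)$.

**Corollary 1.** *Let $0<g\le2\rho_0^2s_0^2$, and suppose $D_g=\Phi^{-1}\operatorname{arsinh}(2\rho_0^2/g)$ is not an integer. Then Theorem 2(a) holds for testing $G\le0$ against $G\ge g$, with $d=\lceil D_g\rceil$.*

**An untrained teacher.** Now let $H_1=\mathbb E[y\mid x_1]$ be unknown too. Assume that $\Sigma_{11}$ has spectrum in $[1,K]$ and that $I(H_1;y)=\ell_1\in[\ell,\infty)$ is fixed and known. We observe $m$ samples of $(y,x_1,x_2)$ and $n_i\ge m$ samples of $(y,x_i)$ for $i=1,2$. Suppose $R_i=p_i/n_i\to\infty$, and let $R_{\max},R_{\min}$ be the larger and smaller of $R_1,R_2$. Put $L=\log(1/\delta)$.

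**Theorem 3.** *There are $C,\delta_0>0$, depending only on $K,\ell,\ell_1$, such that the following holds for each fixed $\delta<\delta_0$. Problem (1) is testable if*
$$m\gg R_{\max}^{(L+\log L)/\Phi+C}.$$
*It is untestable if*
$$m\ll R_{\max}^{L/\Phi-C}\qquad\text{or}\qquad m\ll R_{\min}^{(L+\log L)/\Phi-C}.$$

When $R_1=R_2=R$, the exponent of $R$ is therefore $(L+\log L)/\Phi+O(1)$. For a trained teacher and $n=N$, Theorem 2 gives $L/\Phi+O(1)$. Approximating the two networks separately and multiplying the approximations would double the leading term.

All proofs are in Appendix A.

## 4 Examples

The table evaluates Theorem 2 at $K=4$. The values of $\ell$ and $\delta$ are those reported for the three cancer cohorts of Xie et al. They serve only as illustrative parameters, and no experiments were run.

| $\ell$ | $\delta$ | $D$ | $D'$ | Threshold with paired samples only |
|---|---|---|---|---|
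| 0.2757 | 0.2248 | 2.57 | 2.68 | $p^{3/4}$ |
| 0.6994 | 0.0904 | 3.97 | 4.01 | $p^{4/5}$ |
| 0.0781 | 0.0133 | 4.42 | 4.42 | $p^{5/6}$ |

In the first row, $n=N=p^{0.9}$ student samples reduce the paired requirement from $p^{3/4}$ to $p^{0.3}$, although they are too few to learn the student. The second row shows that $d$ and $d'$ can differ.

## 5 Conclusion

In the well-conditioned Gaussian model, the CCH can be tested before either network can be learned. The walk criterion gives the rate at which unpaired samples replace paired ones.

Two gaps remain. When $d<d'$ and $\sqrt p\lesssim m\ll n$, Theorem 2 brackets the threshold without always locating it. Theorem 3 determines its exponent up to an additive constant when $R_1=R_2$, and up to $O(\log L)$ otherwise.

## Appendix A Theoretical analysis

Constants $C,c_*>0$ may change from line to line. They never depend on the sample sizes, the ambient dimensions or $\tau$.

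### A.1 Proof of Theorem 1(a)

Each $n_{c_j}$ is at least $S$, because the other factors of $S$ group into ratios $n_c/p_i\le1$. Split each cohort of the walk into $k+1$ batches of size $\lfloor n_c/(k+1)\rfloor$. Replace each factor of the moment by the empirical covariance on its own batch. The product is unbiased.

Let $h_j$ be the transpose of the product of the first $j+1$ empirical factors. Put $\gamma_j=\|\operatorname{Cov}h_j\|_{\rm op}$ and $S_j=n_{c_0}\prod_{r=1}^j(n_{c_r}/p_{i_r})$. For fixed $h$, Wick's formula gives
$$\operatorname{Cov}(x_b\langle x_a,h\rangle)=(h^T\Sigma_{aa}h)\Sigma_{bb}+\Sigma_{ba}hh^T\Sigma_{ab}\preceq C|h|^2I.$$
Hence $\gamma_0\le C/S_0$, and the law of total covariance gives
$$\gamma_j\le C\gamma_{j-1}+C(1+p_{i_j}\gamma_{j-1})/n_{c_j}.$$
Both $S_{j-1}$ and $n_{c_j}$ are at most $p_{i_j}$, so induction gives $\gamma_j\le C/S_j$. Take $j=k$. ∎

### A.2 Proof of Theorem 1(b)

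We may assume that $\varepsilon$ is below a small constant and that every modality is recorded by some cohort. We will write both experiments as networks of noisy rank-one matrices, which differ only on edges whose signal can be removed undetectably.

**Step 1: common coordinates.** Choose $\sigma\in(0,1)$ so that both core covariances stay positive definite when $\sigma^2I$ is subtracted from each modality block $\Sigma_{ii}$. Each core then has a representation
$$y_\alpha=\langle e_\alpha,v\rangle,\qquad x_i=\Theta_iv+\sigma\xi_i,$$
where $v\in\mathbb R^{k_0}$ and the $\xi_i\in\mathbb R^{k_i}$ are independent standard Gaussians. Attach the space $E_c=\mathbb R^{k_0}$ to each cohort and $E_i=\mathbb R^{k_i}$ to each modality.

A *path* starts at a cohort $c$ with a response $\alpha$ that $c$ records. Initially it carries the vector $e_\alpha\in E_c$ and the weight $\sqrt{n_c}$. It then alternates between cohorts and modalities that they record. A move from $c$ to $i$ applies $\Theta_i$, and a move from $i$ to $c$ applies $\Theta_i^T$. Either move multiplies the weight by $\varepsilon_{ci}$.

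Two paths with the same endpoint join into a walk whose strength is the product of their weights. The inner product of their vectors is the moment of that walk with each $\Sigma_{ii}$ replaced by $\Sigma_{ii}-\sigma^2I$. Expanding it gives moments of walks that are at least as strong. So the inner product is common to the two cores whenever the product of the weights exceeds $\tau$.

Call a path *heavy* if its weight exceeds $\sqrt\tau$. There are finitely many heavy paths. In each space, apply Gram–Schmidt to their vectors in order of decreasing weight. Skip dependent vectors, and break ties identically for both cores. Give each resulting vector the weight $W$ of the path that produced it. Complete to an orthonormal basis, and give the added vectors weight $\sqrt\tau$.

We call the basis vectors *nodes*. The heavy Gram matrices agree, so the two cores have the same node indices, weights and Gram–Schmidt coefficients. Paths with no moves come first in $E_c$. The nodes they produce are called *roots* and have weight $\sqrt{n_c}$.

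If $c$ records $i$, each pair of nodes $z\in E_c$, $q\in E_i$ is an *edge*. Put $b_{zq}=\langle q,\Theta_iz\rangle$ and $\varepsilon_{zq}=\varepsilon_{ci}$. Then
$$b_{zq}\ne0\ \Longrightarrow\ \varepsilon_{zq}W(z)\le W(q)\ \text{ and }\ \varepsilon_{zq}W(q)\le W(z), \tag{2}$$
$$\varepsilon_{zq}W(z)W(q)>\tau\ \Longrightarrow\ b_{zq}\text{ is common to the two cores}. \tag{3}$$

For (2), suppose $\varepsilon_{zq}W(z)>W(q)$. Then $\Theta_iz$ is a combination of path vectors of weight greater than $W(q)$, and these are orthogonal to $q$. The other case is symmetric.

For (3), if either node has weight $\sqrt\tau$, then (2) gives $b_{zq}=0$ for both cores. Otherwise $b_{zq}$ is a combination, with common coefficients, of inner products whose weights multiply to more than $\tau$.

**Step 2: a more informative experiment.** Divide the coordinates of modality $i$ into $k_i$ nearly equal blocks, one for each node $q\in E_i$. Their sizes satisfy $p_q\asymp p_i$. Independently draw $u_q$ uniformly from the unit sphere of $\mathbb R^{p_q}$, and $v_z\sim N(0,I_{n_c})$ for each node $z\in E_c$. Set
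$$\theta_{zq}=\frac{\sqrt{2k_0}}\sigma\, b_{zq},\qquad \beta=\frac{1-\sigma^2}{1-\sigma^2/2}\in(0,1).$$
Let $\mathcal D$ consist of the following observations, with independent noises:

- $v_z$, for every root $z$;
- $M_{zq}=\theta_{zq}v_zu_q^T+G_{zq}$, for every edge, where $G_{zq}$ is a standard Gaussian matrix;
- a matrix $A_{cq}$ with $n_c$ independent $N(0,I-\beta u_qu_q^T)$ rows, whenever $c$ records the modality of $q$.

The matrix
$$\frac{\sigma}{\sqrt{2k_0}}\sum_{z\in E_c}M_{zq}+\sqrt{1-\sigma^2/2}\;A_{cq}$$
equals $\sum_zb_{zq}v_zu_q^T$ plus noise with row covariance $I-(1-\sigma^2)u_qu_q^T$. It therefore carries coordinate $q$ of the core along $u_q$, and standard noise in the other directions. The recorded responses are common linear combinations of the root vectors.

After Haar rotations we obtain the embedded data. The same map works for both cores, so it suffices to compare the two laws of $\mathcal D$.

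**Step 3: decay of posterior overlaps.** Let primes denote a conditionally independent copy given $\mathcal D$. Define
$$U_q^2=\mathbb E\langle u_q,u_q'\rangle^2=\mathbb E\|\mathbb E[u_qu_q^T\mid\mathcal D]\|_F^2,$$
and define $V_z$ from $v_z$ in the same way. Write $z\sim q$ when $\theta_{zq}\neq0$.

**Lemma 1.** *For every modality node $q$ and every non-root node $z\in E_c$,*
$$U_q\le \frac C{\sqrt{p_q}}+\frac C{p_q}\sum_{z'\sim q}V_{z'},\qquad
V_z\le C\sqrt{n_c}+Cn_c\sum_{q'\sim z}U_{q'}.$$

*Proof.* Summing over the observations with index $q$, put
$$Z_q=\sum_z(|v_z|^2+|M_{zq}u_q|^2)+\sum_c|A_{cq}u_q|^2.$$
This is the squared norm of a centered Gaussian vector with bounded covariance and dimension $O(\varepsilon^2p_q)$. Hence
$$\mathbb Ee^{c_*Z_q}\le e^{C\varepsilon^2p_q}. \tag{4}$$

*First inequality.* Drop the index $q$. Given $\mathcal D$ and all the $v_z$, the vector $u$ has density proportional to $e^{\phi(u)}$ on the sphere, where
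$$\phi(u)=\langle h,u\rangle-\tfrac12u^T\Gamma u,\qquad h=\sum_z\theta_zM_z^Tv_z,\qquad \Gamma=\frac\beta{1-\beta}\sum_cA_c^TA_c.$$
Integration by parts on the sphere gives, under this conditional law,
$$\mathbb E[(p+\langle u,\nabla\phi\rangle)uu^T]=I+\mathbb E[\nabla\phi\,u^T].$$
Take the trace against $Q=\mathbb E[uu^T\mid\mathcal D]$ and average. Since $\operatorname{tr}Q=1$ and $\operatorname{tr}(Q\Gamma Q)\ge0$,
$$\mathbb E[(p+\langle u,\nabla\phi\rangle)u^TQu]\le1+\mathbb E[u^TQh].$$
We have $|\langle u,\nabla\phi\rangle|\le CZ$ and $0\le u^TQu\le1$. By (4), the left side is at least $pU^2/2-C$.

For the right side, Cauchy–Schwarz gives
$$|\mathbb E[u^TQM_z^Tv_z\mid\mathcal D]|\le\|M_z\|_{\rm op}\,\|Q\|_F^{3/2}\,\|\mathbb E[v_zv_z^T\mid\mathcal D]\|_F^{1/2}.$$
The event $\|M_z\|_{\rm op}>3\sqrt p$ has probability at most $Ce^{-c_*p}$ and contributes $O(1)$. Hölder's inequality now yields
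$$pU^2\le C+C\sqrt p\,U^{3/2}\sum_{z\sim q}V_z^{1/2},$$
which implies the first inequality.

*Second inequality.* Write $n=n_c$, and let $v_1,\dots,v_n$ be the entries of $v_z$. The case $n=1$ is immediate. Otherwise, exchangeability gives
$$V_z^2\le3n+n^2\,\mathbb E(\mathbb E[v_1v_2\mid\mathcal D])^2. \tag{5}$$
Let $f=(\theta_{zq}u_q)_q$, whose norm is deterministic and bounded. Row $a$ of the concatenated matrix $(M_{zq})_q$ is $r_a=v_af+g_a$, with $g_a$ standard Gaussian. Remove $r_1,r_2$ from $\mathcal D$ to obtain $\mathcal D^-$. Since $z$ is not a root, $(v_1,v_2)$ is independent of $(f,\mathcal D^-)$.

Given $\mathcal D^-$, the density of $(r_1,r_2)$ relative to standard Gaussian measure is the average, over $f,v_1,v_2$, of
$$\prod_{a=1}^2\exp\big(v_a\langle f,r_a\rangle-v_a^2|f|^2/2\big).$$
Integrating over $v_1,v_2$ shows that this density is at least $(1+|f|^2)^{-1}$.

Put $\psi(v)=v\mathbf 1\{v^2\le4\log n\}$. Replacing $v_1v_2$ by $\psi(v_1)\psi(v_2)$ has mean square error at most $C/n$. Apply Bayes' formula, bound its denominator from below as above, and integrate the squared numerator. This gives
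$$\mathbb E(\mathbb E[\psi(v_1)\psi(v_2)\mid\mathcal D])^2\le C\,\mathbb EF(\langle f,\tilde f\rangle)^2,\qquad
F(s)=\mathbb E[\psi(v_1)\psi(v_2)e^{sv_1v_2}],$$
where tildes denote a conditionally independent copy given $\mathcal D^-$. Since $\psi$ is odd, $|F(s)|\le C|s|$ for $|s|\le1/2$. Also $|F(s)|\le n^C$ for $|s|\le|f|^2$. By Jensen's inequality, $\mathbb E\langle f,\tilde f\rangle^2\le C\sum_{q\sim z}U_q^2$.

It remains to treat the event $|\langle f,\tilde f\rangle|>1/2$. This event forces $|\langle u_q,\tilde u_q\rangle|>a_0$ for some $q\sim z$, where $a_0>0$ is a constant.

Consider the reference law in which all matrices with index $q$ are replaced by independent standard Gaussian matrices. Keep the kernel that generates $\tilde u_q$ from $\mathcal D^-$. Under this law $u_q$ is independent of $\tilde u_q$, so $|\langle u_q,\tilde u_q\rangle|>a_0$ has probability at most $2e^{-a_0^2p_q/2}$.

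The log likelihood ratio of the true law to the reference law is at most $C(Z_q+\varepsilon^2p_q)$. Split according to whether it exceeds $a_0^2p_q/4$, and use (4). The true probability is then at most $Ce^{-c_*p_q}$. Since $n\le p_q$, this event contributes at most $C/n$ to $\mathbb EF^2$. Substituting in (5) proves the lemma. ∎

Normalize by setting $O_z=V_z/\sqrt{n_c}$ and $O_q=\sqrt{p_q}\,U_q$. A root satisfies $O_z\le\sqrt3\,W(z)$. By Lemma 1, every other node $a$ satisfies
$$O_a\le C\max\{1,\ \max_{b\sim a}\varepsilon_{ab}O_b\}.$$
Starting from $a$, move to a maximizing neighbour until the maximum is $1$ or a root is reached. Since $C\varepsilon<1$, each move strictly increases $O$. No node is revisited, so the number of moves is bounded. By (2), $\varepsilon_{ab}(1+W(b))\le1+W(a)$ at each move. Therefore
$$O_a\le C(1+W(a))\quad\text{for every node }a. \tag{6}$$

**Step 4: removing the differing edges.** Let $\mathcal F$ be the set of edges with $\varepsilon_{zq}W(z)W(q)\le\tau$. Let $\mathbb Q$ be the law of $\mathcal D$ with $\theta_{zq}$ set to zero on $\mathcal F$. By (3), $\mathbb Q$ is the same for both cores.

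Suppose $X$ is square-integrable and $\Xi$ is standard Gaussian, independent of $(X,\mathcal E)$. The I-MMSE identity of Guo et al. (2005) gives
$$\mathrm{KL}(P_{\mathcal E,X+\Xi}\,\|\,P_{\mathcal E,\Xi})=\frac12\int_0^1\mathbb E\big|\mathbb E[X\mid\mathcal E,\sqrt sX+\Xi]\big|^2ds\le\frac12\mathbb E\big|\mathbb E[X\mid\mathcal E,X+\Xi]\big|^2.$$
Apply this with $X$ the signals on $\mathcal F$ and $\mathcal E$ the other observations. By Cauchy–Schwarz and (6),
$$\mathrm{KL}(P_{\mathcal D}\|\mathbb Q)\le C\sum_{\mathcal F}\mathbb E[\langle v_z,v_z'\rangle\langle u_q,u_q'\rangle]\le C\sum_{\mathcal F}\varepsilon_{zq}(1+W(z))(1+W(q)).$$
All weights are at least $\sqrt\tau$, so each term of the last sum is at most $\varepsilon+3\sqrt\tau$. Pinsker's inequality and the triangle inequality finish the proof. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Let $T_j(\lambda)$ be the Chebyshev polynomial of degree $j$ evaluated at $(K+1-2\lambda)/(K-1)$. Then $|T_j|\le1$ on $[1,K]$ and $T_j(0)=\cosh(j\Phi)$. Put $\eta=1/\cosh(j\Phi)$, so that $\sqrt{1-\eta^2}/\eta=\sinh(j\Phi)$.

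Choose $\lambda_0<\dots<\lambda_j$ in $[1,K]$ with $T_j(\lambda_i)=(-1)^i$. Lagrange interpolation gives weights $\pi_i$ of sign $(-1)^i$ such that $\sum_i\pi_iP(\lambda_i)=\eta P(0)$ whenever $\deg P\le j$. Taking $P=T_j$, $1$ and $\lambda^k$ gives
$$\sum_i|\pi_i|=1,\qquad\sum_i\pi_i=\eta,\qquad\sum_i\pi_i\lambda_i^k=0\quad(1\le k\le j). \tag{7}$$

For a law in our class, write $\Sigma=\Sigma_{22}$ and $\xi=\Sigma^{-1/2}x_2$. Then $y=\rho_0\langle e,\xi\rangle+s_0\zeta$, where $|e|=1$ and $\zeta$ is standard Gaussian and independent of $\xi$. Put
$$f=\operatorname{Cov}(\xi,t),\qquad\rho=\langle e,f\rangle,\qquad\gamma=\operatorname{Cov}(\zeta,t),\qquad\nu=\sqrt{1-\rho^2-\gamma^2}.$$
Call $(\rho,\gamma)$ the *profile* of the law. We have $\rho=\operatorname{Corr}(H_1,H_2)$ and $\operatorname{Cov}(y,t)=\rho_0\rho+s_0\gamma$. Bessel's inequality shows that $f_\perp=f-\rho e$ has norm at most $\nu$.

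The walks of length $k\ge1$ have three types of moment:
$$\mu_k^{yy}=\rho_0^2e^T\Sigma^ke,\qquad\mu_k^{yt}=\rho_0e^T\Sigma^kf,\qquad\mu_k^{tt}=f^T\Sigma^kf.$$
In this subsection primes on these quantities refer to a second law.

**Lemma 2.** *Let $j\ge0$.*

(a) *If two laws share all three types of moment for $1\le k\le j$, then $|\rho-\rho'|\sinh(j\Phi)\le2\min(\nu,\nu')$.*

(b) *If they share the $yy$ and $yt$ moments for $1\le k\le j$, then $|\rho-\rho'|\sinh(j\Phi)\le\nu+\nu'$.*

*Conversely, suppose two profiles with $\nu,\nu'>0$ satisfy one of these inequalities strictly. Then they are the profiles of two cores in the class that share the corresponding moments and the whole law of $(y,x_2)$.*

*Proof.* The inequalities are trivial for $j=0$. For $j\ge1$, the matrix $P=I-\eta T_j(\Sigma)$ is a fixed combination of $\Sigma,\dots,\Sigma^j$, with spectrum in $[1-\eta,1+\eta]$.

(a) For every real $s$, the number $(f-se)^TP(f-se)$ is common to both laws. With $A=(1+\eta)/(1-\eta)$, it follows that
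$$(\rho'-s)^2+|f_\perp'|^2\le A\big[(\rho-s)^2+|f_\perp|^2\big].$$
By symmetry assume $|f_\perp|\le|f'_\perp|$. Optimizing over $s$ gives
$$(A-1)|f_\perp|^2\ge\frac{A}{A-1}(\rho-\rho')^2.$$
Now use $A/(A-1)^2=\sinh^2(j\Phi)/4$.

(b) The numbers $\chi=e^TT_j(\Sigma)e$ and
$$e^TPf=\rho(1-\eta\chi)-\eta\,e^TT_j(\Sigma)f_\perp$$
are common. Also $|e^TT_j(\Sigma)f_\perp|\le\nu\sqrt{1-\chi^2}$. Hence
$$|\rho-\rho'|(1-\eta\chi)\le\eta\sqrt{1-\chi^2}\,(\nu+\nu').$$
Now use $(1-\eta\chi)^2\ge(1-\eta^2)(1-\chi^2)$.

For the converse, take $\Sigma=\operatorname{diag}(\lambda_i)$, $e=(\sqrt{|\pi_i|})_i$ and $J=\operatorname{diag}(\operatorname{sign}\pi_i)$. With a further independent standard Gaussian $\zeta_1$, put
$$t=\langle(\rho-B\eta)e+BJe,\xi\rangle+\gamma\zeta+\sqrt{\nu^2-B^2(1-\eta^2)}\,\zeta_1.$$
If $|B|\sqrt{1-\eta^2}<\nu$, this defines a core with profile $(\rho,\gamma)$. By (7), for $1\le k\le j$,
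$$\mu_k^{yt}=\rho_0(\rho-B\eta)\,e^T\Sigma^ke,\qquad
\mu_k^{tt}=\big[(\rho-B\eta)^2+B^2\big]e^T\Sigma^ke.$$
Choose $B-B'=(\rho-\rho')/\eta$. In case (a) take $B'=-B$, and in case (b) take $B'/\nu'=-B/\nu$. ∎

We next optimize over profiles with $|\rho|\ge\rho_1$, $|\rho'|\le\rho_0$ and a common value of $\operatorname{Cov}(y,t)$. Note that $\Delta<1-\rho_0<s_0^2$.

In case (a), $\nu\le s_1$ and $|\rho-\rho'|\ge\Delta$, so shared moments force $j\le D$. Conversely, the profiles $(\rho_1,0)$ and $(\rho_0,\rho_0\Delta/s_0)$ have the same $\operatorname{Cov}(y,t)$. They satisfy $\nu=s_1$ and
$$\nu'^2=s_0^2-\rho_0^2\Delta^2/s_0^2\ge s_0^2-\Delta(\rho_0+\rho_1)=s_1^2.$$
So matching cores exist for every $j<D$.

In case (b), $|\gamma-\gamma'|=\rho_0|\rho-\rho'|/s_0$. The triangle inequality for the points $(\gamma,\nu)$ and $(\gamma',-\nu')$ gives
$$\Big(\frac{\nu+\nu'}{\rho-\rho'}\Big)^2\le\Big(\frac{\sqrt{1-\rho^2}+\sqrt{1-\rho'^2}}{\rho-\rho'}\Big)^2-\frac{\rho_0^2}{s_0^2}.$$
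The first term on the right equals $\cot^2\frac12(\arccos\rho-\arccos\rho')$, which is largest at $(\rho_1,\rho_0)$. So shared moments force $j\le D'$. Equality holds at $(\rho,\rho')=(\rho_1,\rho_0)$ with
$$\gamma=-s_1\sin\vartheta,\qquad\gamma'=s_0\sin\vartheta,\qquad\sin\vartheta=\frac{\rho_0\Delta}{s_0(s_0+s_1)}<1.$$
So matching cores exist for every $j<D'$.

**Lower bounds.** Embedding preserves both hypotheses. For (a), use the cores with $j=d-1$. A walk on which they differ has $t$ at one end and length at least $d$. Its strength is at most $mnN^{d-1}/p^d$. For (b), use $j=d'-1$. A differing walk then has strength at most $\max(mnN^{d'-1}/p^{d'},\,m^2/p)$. Theorem 1(b) applies in both cases.

**Upper bounds.** Take $j=d$ in (a) and $j=d'$ in (b). Form the vector consisting of $\operatorname{Cov}(y,t)$ and the relevant moments up to length $j$. We have shown that the two hypotheses give disjoint sets of such vectors.

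These sets, taken over all $p$, are compact. To see this, note that the $2\times2$ moment matrices have the form $\mu_k=\sum_i\lambda_i^kz_iz_i^T$ for $0\le k\le j$, with $\lambda_i\in[1,K]$ and $z_i\in\mathbb R^2$. Such a family comes from a Gaussian law exactly when $\mu_0$ is dominated by the covariance matrix of $(y,t)$. These two matrices determine $\ell$ and the profile. By Carathéodory's theorem for cones, $3(j+1)$ terms suffice. Each set is thus a continuous image of a compact set of laws in a fixed dimension.

The two sets are therefore a positive distance apart. Under the stated conditions, each coordinate is the moment of a walk whose strength diverges. Theorem 1(a) estimates the vector consistently, uniformly over the class, and the test chooses the nearer set. This proves Theorem 2. ∎

For Corollary 1, note that $G=s_0^2-s_0\gamma$. A null law has $\gamma'\ge s_0$, so $\nu'\le\rho_0$. An alternative with the same $\operatorname{Cov}(y,t)$ has $|\rho-\rho'|\ge g/\rho_0$. By Lemma 2(a), shared moments force $j\le D_g$.

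Conversely, take the null profile $(0,s_0)$ and the alternative profile $(g/\rho_0,\,s_0-g/s_0)$. They have the same $\operatorname{Cov}(y,t)$, and $\nu\ge\nu'=\rho_0$ because $g\le2\rho_0^2s_0^2$. So matching cores exist for $j<D_g$. The rest of the proof is unchanged. ∎

### A.4 Proof of Theorem 3

Put $r=\sqrt{1-e^{-2\ell_1}}\in[\rho_0,1)$ and $a_i=\operatorname{Cov}(x_i,y)$. Constants here depend only on $K,\ell,\ell_1$, and $\Delta\asymp\delta$.

**Upper bound.** We have
$$r\rho_0\operatorname{Corr}(H_1,H_2)=a_1^T\Sigma_{11}^{-1}\Sigma_{12}\Sigma_{22}^{-1}a_2,$$
with $|a_i|\le\sqrt K$ and $\|\Sigma_{12}\|_{\rm op}\le K$. On $[1,K]$, the Poisson kernel gives
$$\frac1\lambda=\frac1{\sqrt K}\Big(1+2\sum_{k\ge1}e^{-k\Phi}T_k(\lambda)\Big).$$
Expand both inverses, and keep the terms whose two degrees sum to at most $j-2$. The error is at most
$$C\sum_{s\ge j-1}(s+1)e^{-s\Phi}\le Cje^{-j\Phi}.$$
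For $j=\lceil(L+\log L)/\Phi+C_1\rceil$, with $C_1$ large and $\delta$ small, this is below $r\rho_0\Delta/4$.

The retained terms are combinations of moments of walks that have length at most $j$ and cross between the modalities once. Use the paired cohort for the crossing and the unimodal cohorts elsewhere. Each walk then has strength at least $m/R_{\max}^j$. Theorem 1(a) gives a consistent estimate of the truncated sum. Compare its absolute value with $r\rho_0\bar\rho$, where $\bar\rho=(\rho_0+\rho_1)/2$.

**Lower bounds.** Take finitely many points $(\lambda_{1i},\lambda_{2i})\in[1,K]^2$ and nonzero weights with $\sum|\pi_i|=1$ and $\sum\pi_i=\eta>0$. Define $e$ and $J$ from the weights as in Lemma 2. For $a=1,2$, let $\Lambda_a=\operatorname{diag}(\lambda_{ai})$ and $x_a=\Lambda_a^{1/2}\xi_a$. Each $\xi_a$ is standard Gaussian, and
$$\operatorname{Cov}(\xi_1,y)=re,\qquad\operatorname{Cov}(\xi_2,y)=\rho_0e,\qquad
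\operatorname{Cov}(\xi_1,\xi_2)=\bar\rho\,ee^T\pm\frac{\Delta}{2\eta}J.$$
The two signs give $\operatorname{Corr}(H_1,H_2)=\rho_1$ and $\rho_0$.

The $3\times3$ correlation matrix with off-diagonal entries $r,\rho_0,\rho_0$ has determinant $(1-r)(1+r-2\rho_0^2)>0$. So for small $\delta$, the covariance of $(y,\xi_1,\xi_2)$ without the $J$ term has eigenvalues bounded away from zero. Both signs therefore define cores when $\eta\ge C\delta$.

Expand a walk moment using the two terms of $\operatorname{Cov}(\xi_1,\xi_2)$. Each summand is a constant times a product of factors $e^T\Lambda_1^a\Lambda_2^bJ^se$. A summand that depends on the sign contains a factor with $s$ odd. That factor has $a,b\ge1$ and equals
$$\sum_i\pi_i\lambda_{1i}^a\lambda_{2i}^b. \tag{8}$$
Such a walk crosses between the modalities, so it uses the paired cohort. If it visits the modalities $k_1$ and $k_2$ times, then $a\le k_1$, $b\le k_2$, and its strength is at most $mR_1^{-k_1}R_2^{-k_2}$.

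For the first lower bound, suppose $R_2=R_{\max}$; the other case is the same. Take $\lambda_{1i}=1$, and take $\lambda_{2i},\pi_i$ from (7). Then (8) vanishes for $b\le j$, so differing walks have strength at most $m/R_{\max}^{j+1}$. The condition $\eta\ge C\delta$ holds for $j=\lfloor L/\Phi-C_1\rfloor$ with $C_1$ large. Apply Theorem 1(b).

For the second lower bound, let $\lambda_{1i}=\lambda_{2i}=\lambda_i$ be the $j+1$ zeros of $T_{j+1}$. Put
$$\tilde\pi_i=\frac1{j+1}\Big(1+2\sum_{k=1}^jb_kT_k(\lambda_i)\Big),\qquad b_k=\cosh(k\Phi)-\frac kj\sinh(k\Phi).$$
Discrete orthogonality gives $\sum_i\tilde\pi_iT_k(\lambda_i)=b_k$ for $0\le k\le j$. Since $T_k'(0)=-k\sinh(k\Phi)/\sqrt K$, it follows that
$$\sum_i\tilde\pi_iP(\lambda_i)=P(0)+\frac{\sqrt K}jP'(0)\qquad(\deg P\le j).$$
These weights sum to $1$ and annihilate $\lambda^2,\dots,\lambda^j$. Moreover $b_k=e^{-k\Phi}+(1-k/j)\sinh(k\Phi)$, so $\sum_i|\tilde\pi_i|\le Ce^{j\Phi}/j$.

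Discard zero weights and normalize. Then $\eta\ge c_*je^{-j\Phi}$, and (8) vanishes whenever $a+b\le j$. Differing walks thus have strength at most $m/R_{\min}^{j+1}$. For $C_1$ large and $\delta$ small, the condition $\eta\ge C\delta$ holds at $j=\lfloor(L+\log L)/\Phi-C_1\rfloor$. Theorem 1(b) completes the proof. ∎
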